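\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem*{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\one{\mathbf{1}}
\def\Ac{\mathcal{A}}
\def\Cc{\mathcal{C}}
\def\Dc{\mathcal{D}}
\def\Hc{\mathcal{H}}
\def\Ic{\mathcal{I}}
\def\Kc{\mathcal{K}}
\def\Lc{\mathcal{L}}
\def\Nc{\mathcal{N}}
\def\Tc{\mathcal{T}}
\def\mm{\mathfrak{m}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

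\title{On the size and the rectifiability of optimal stopping boundaries for degenerate diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the boundary of the continuation region for the finite-horizon optimal stopping of a $d$-dimensional diffusion, with no ellipticity, H\"ormander or monotonicity condition. We work in an open set where the stopping reward $g$ is $C^3$, and we set $h=f+\partial_tg+\Lc g$, where $f$ is the running reward and $\Lc$ is the generator. If the coefficients and the rewards are Lipschitz in time and space, we prove that the part of the boundary where $h\neq0$ is rectifiable and has locally finite $d$-dimensional Hausdorff measure. From every starting point, the expected time spent within distance $r$ of a compact piece of this part is $O(r)$. Rectifiability and finite measure also hold for every locally Lipschitz viscosity solution of a degenerate linear obstacle problem whose drift, volatility and nonvanishing right-hand side are locally Lipschitz. For $C^{1,1}$ coefficients, semiconvex rewards and $g$ locally $C^4$, both properties of the stopping boundary extend across the zeros of $h$ at which $\nabla h\neq0$. The proofs represent the boundary as part of a level set of a Gittins index.
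\end{abstract}

\section{Introduction}

Let $X^{t,x}$ solve the stochastic differential equation
\begin{equation}\label{SDE}
dX_s=b(s,X_s)\,ds+\sigma(s,X_s)\,dW_s,\quad s\in[t,T],\qquad X_t=x\in\R^d,
\end{equation}
where $W$ is an $m$-dimensional Brownian motion and $b,\sigma$ are measurable in time and Lipschitz in space (the assumptions are listed at the start of Section \ref{S:Boundary}). We write $z=(t,x)$ and $Z^z_s=(s,X^{t,x}_s)$. Given a running reward $f$ and a stopping reward $g$, set
\[
J(z,\tau)=\E\bigg[\int_t^\tau f(Z_s^z)\,ds+g(Z^z_\tau)\bigg],\qquad v(z)=\sup_{\tau\in\Tc_{t,T}}J(z,\tau),
\]
where $\Tc_{t,T}$ is the set of stopping times with values in $[t,T]$. It is optimal to stop on leaving the continuation region $\Cc=\{v>g\}$, so solving the problem amounts to knowing the boundary $\partial\Cc$.

Cosso and Perelli \cite{CP} gave a direct proof of the dynamic programming principle for this problem and deduced that $v$ is a viscosity solution of
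\begin{equation}\label{VI}
\max\big\{\partial_tv+\Lc v+f,\ g-v\big\}=0,\qquad v(T,\cdot)=g(T,\cdot),
\end{equation}
where $\Lc=b\cdot\partial_x+\frac12\tr(\sigma\sigma^T\partial_x^2)$. They also showed that $v$ is unchanged if $\tau$ may depend only on the increments of $W$ after time $t$. None of this requires $\sigma$ to be non-degenerate, and degenerate states are common: they appear as soon as a running average or a parameter is added to the state. We ask what can be said about $\partial\Cc$ when the degeneracy is arbitrary.

Let $U\subset(0,T)\times\R^d$ be an open set on which $g$ is $C^3$, and put
\[
h=f+\partial_tg+\Lc g\qquad\text{on }U.
\]
All our results concern $\partial\Cc\cap U$. Outside $U$ the reward may have kinks, as option payoffs do. Suppose that $f$ and $g$ have modulus of continuity $\omega$ in $x$, up to polynomial weights. For a compact set $K\subset U$, let $K_r$ consist of the points $(t,x)\in K$ such that $x$ is within distance $r$ of the boundary of the section $\Cc_t$. We first prove (Theorem \ref{T:Size}) that
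\begin{equation}\label{Intro1}
\int_{K_r}|h|\,dz\ +\ \sup_{z}\E\int_t^T(|h|\one_{K_r})(Z_s^z)\,ds\ \le\ C\,\omega(r).
\end{equation}
The bound is uniform over all starting points, although the law of $X_s^{t,x}$ may be singular. The same theorem bounds the change of $\Cc$ under perturbations of $b$, $\sigma$ and $f$.

Our main result (Corollary \ref{C:Rect}) is that, if $b,\sigma,f,g$ are Lipschitz in $(t,x)$, then
\begin{equation}\label{Intro2}
\partial\Cc\cap U\cap\{h\ne0\}\quad\text{is rectifiable and has locally finite }\Hc^d\text{ measure.}
\end{equation}
Moreover, at almost every point of this set, $\Cc$ contains truncated cones whose opening is arbitrarily close to that of a half-space. We obtain this from a local statement (Theorem \ref{T:Local}) about locally Lipschitz viscosity solutions of degenerate obstacle problems. For $C^{1,1}$ coefficients, semiconvex rewards and $g\in C^4(U)$, we then extend \eqref{Intro2} to the points where $h=0$ and $\nabla h\ne0$ (Theorem \ref{T:Zeros}). The examples in Remark \ref{R:Sharp} show that \eqref{Intro1} is sharp for every H\"older modulus. They also show that the extension fails for $C^{1,\gamma}$ rewards with $\gamma<1$, and at double zeros of $h$.

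The proofs use neither regularity estimates for the operator nor blow-ups. They are based on the function
\begin{equation}\label{Index}
\Gamma(z)=\sup_{\tau\in\Tc_{t,T},\ \E[\tau]>t}\Phi_\tau(z),\qquad\Phi_\tau(z)=\frac{J(z,\tau)-g(z)}{\E[\tau-t]},
\end{equation}
for which $\Cc=\{\Gamma>0\}$. This is a Gittins index \cite{Gittins,Karatzas}, and describing stopping regions through such an index is classical; see also \cite{BankElKaroui}. Three facts are used here. First, in the formulation of \cite{CP} one family of stopping times serves all starting points, and so $\Gamma$ inherits the regularity of the data. Second, a comparison of Doob--Meyer compensators shows that $\{|\Gamma|<\eps\}$ has size $O(\eps)$ where $h\neq0$. These two facts give \eqref{Intro1}. Third, the same comparison shows that the paths which matter in \eqref{Index}, started at typical points near $\partial\Cc$, spend little time in a given set of small Lebesgue measure. We can therefore apply Rademacher's theorem along them, even though $\partial\Cc\cap\{h\neq0\}$ is itself a null set. This gives rectifiability.

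For uniformly elliptic obstacle problems, finiteness of the perimeter goes back to Brezis and Kinderlehrer \cite{BK}, and the Hausdorff measure estimate to Caffarelli \cite{Caf81}. Rectifiability follows there from the structure theory of \cite{Caf77,Caf98}. See also \cite{Blank} for stability, \cite{FGS} for Lipschitz coefficients and \cite{CPS} for the heat operator. The results on degenerate operators known to us use a special structure. The boundary is studied in Carnot groups of step two in \cite{DGP}. For Kolmogorov operators it is studied under a thickness condition in \cite{Bowman}, at regular points in \cite{Nystrom} and under a cone condition in \cite{JKO}. The closest probabilistic work is by De Angelis and Stabile \cite{DS}, who obtain Lipschitz boundaries for a constant, possibly degenerate, $\sigma$ under monotonicity conditions. Where they apply, these works give more regularity than we do. To our knowledge, neither \eqref{Intro1} nor \eqref{Intro2} was known for general degenerate diffusions. A discrete-time relative of the second bound in \eqref{Intro1} is the margin condition used in \cite{Belomestny}.

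\medskip
\noindent Section \ref{S:Boundary} contains the assumptions, the comparison of stopping regions, the results on $\partial\Cc$ and the examples. Section \ref{S:Index} proves the regularity properties of $\Gamma$. Of the results of Section \ref{S:Boundary}, it uses only Proposition \ref{P:Known}.

\section{The optimal stopping boundary}\label{S:Boundary}

\textbf{Framework and assumptions.} We use the completed filtration of $W$. We denote by $\tilde\Tc_{t,T}\subset\Tc_{t,T}$ the stopping times of the completed filtration of $(W_s-W_t)_{s\in[t,T]}$. Set $Q=[0,T]\times\R^d$, and write $E_t=\{x:(t,x)\in E\}$ for $E\subset Q$. Lebesgue measure is $|\cdot|$, Hausdorff measure is $\Hc^k$, and $B_r(y)$ is an open ball. A subset of $\R^n$ is \emph{rectifiable} if countably many Lipschitz graphs over hyperplanes cover it up to an $\Hc^{n-1}$-null set.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. It satisfies $\omega(r)\ge r\wedge1$ and $\omega(ar)\le(1+a)\omega(r)$. Let $b,\sigma,f,g$ be Borel functions on $Q$ with values in $\R^d,\R^{d\times m},\R,\R$. The first of the following assumptions holds throughout; the other two are made only where stated.

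\begin{Assumption}[\textbf{A}]
There are constants $L,q\ge0$, a modulus $\omega$ and an open set $U\subset(0,T)\times\R^d$ such that:
\begin{enumerate}[1)]
\item $|b(t,x)-b(t,y)|+|\sigma(t,x)-\sigma(t,y)|\le L|x-y|$ and $|b(t,0)|+|\sigma(t,0)|\le L$;
\item for $\phi=f$ and $\phi=g$, we have $|\phi(z)|\le L(1+|z|)^q$ and
\begin{equation}\label{Mod}
|\phi(z)-\phi(z')|\le L(1+|z|+|z'|)^q\,\omega(|z-z'|)
\end{equation}
whenever $z$ and $z'$ have the same time coordinate;
\item $g$ is continuous on $Q$ and of class $C^3$ on $U$.
\end{enumerate}
\end{Assumption}

\begin{Assumption}[\textbf{B}]
Inequality \eqref{Mod} holds for all $z,z'\in Q$, and
\[
|b(t,x)-b(s,x)|+|\sigma(t,x)-\sigma(s,x)|\le L(1+|x|)|t-s|.
\]
\end{Assumption}

\begin{Assumption}[\textbf{C}]
Assumption \textup{(B)} holds with $\omega(r)=r$, and $g$ is $C^4$ on $U$. Moreover, with $\mathsf S\phi(z,z')=\phi(z)+\phi(z')-2\phi(\frac{z+z'}2)$,
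\[
\max\big\{|\mathsf Sb|,\ |\mathsf S\sigma|,\ -\mathsf Sf,\ -\mathsf Sg\big\}(z,z')\le L(1+|z|+|z'|)^q|z-z'|^2,\qquad z,z'\in Q.
\]
\end{Assumption}

A function of polynomial growth that is continuous in $x$, uniformly in $t$, satisfies item 2) of (A) for some $q$ and $\omega$. So (A) is the setting of \cite{CP}, with a time-dependent $g$ and a choice of $U$. Under (C), $b$ and $\sigma$ are locally $C^{1,1}$, while $f$ and $g$ are locally semiconvex. For example, (C) allows $g(t,x)=e^{-rt}\max_j\ell_j(x)$ with finitely many affine $\ell_j$, where $U$ is the set on which the maximizer is unique.

\medskip
\noindent\textbf{Value function and index.} Let $\Dc=\{v=g\}$. We use the following known facts.

\begin{Proposition}\label{P:Known}
\begin{enumerate}[\upshape i)]
\item The function $v$ is continuous and has polynomial growth. It does not change if $\Tc_{t,T}$ is replaced by $\tilde\Tc_{t,T}$.
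\item For every $z$ there are a continuous square-integrable martingale $M$ and a continuous, adapted, nondecreasing, square-integrable process $A$, both null at time $t$, such that
\[
v(Z^z_s)+\int_t^sf(Z^z_r)\,dr=v(z)+M_s-A_s,\qquad\int_t^T\one_\Cc(Z^z_s)\,dA_s=0.
\]
\item If $b,\sigma,f$ are continuous, then $v$ is the unique continuous viscosity solution of \eqref{VI} in $(0,T)\times\R^d$ with polynomial growth.
\end{enumerate}
\end{Proposition}

\noindent For i), see \cite[Proposition 2.2 and Corollary 2.1]{CP}, after adding time to the state. By \cite[Theorem 2.1 and Remark 2.2]{CP}, the left-hand side in ii) is a Snell envelope, whose decomposition is given in \cite[Section 5]{EKPPQ}. For iii), see \cite[Theorems 8.5 and 8.6]{EKPPQ}.

Define $\Gamma:[0,T)\times\R^d\to(-\infty,\infty]$ by \eqref{Index}. Directly from the definition, for every $\lambda\in\R$,
\begin{equation}\label{Level}
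\{\Gamma>\lambda\}\ \text{ is the continuation region for the running reward }f-\lambda.
\end{equation}
In particular $\Gamma$ is lower semicontinuous. By Theorem \ref{T:Index}, on $U$ it is finite and continuous in $x$.

\medskip
\noindent\textbf{Comparison of stopping regions.} Let $\Dc^\circ$ be the set of $(t,x)$ such that $x$ is interior to $\Dc_t$. It is the union, over open balls $B$ with rational center and radius, of the sets $T_B\times B$, where $T_B=\{t:B\subset\Dc_t\}$ is closed. The next result is a probabilistic counterpart of the $L^1$ contraction principle of \cite{BrezisStrauss}. The use of Tanaka's formula to study the compensator comes from \cite{Jacka}; see also \cite{EKPPQ,JN}.

\begin{Theorem}\label{T:Comp}
Let $f_1\ge f_2$ be two running rewards satisfying \textup{(A)} with the same $b,\sigma,g,U$, and index the associated objects by $1$ and $2$. Set $G=U\cap\Cc_1\cap\Dc_2^\circ$. Then, for every $z\in Q$,
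\begin{equation}\label{Comp1}
\E\int_t^T(|h_2|\one_G)(Z_s^z)\,ds\le\E\int_t^T(f_1-f_2)(Z^z_s)\,ds.
\end{equation}
If $f_1-f_2$ is bounded and $K\subset U$ is compact, then
\begin{equation}\label{Comp2}
\int_{K\cap G}|h_2|\,dz\le C\min\big\{\sup\nolimits_Q(f_1-f_2),\ \|f_1-f_2\|_{L^4(Q)}\big\},
\end{equation}
where $C$ depends only on $K,T,d,m$ and the constant in item \textup{1)} of \textup{(A)}.
\end{Theorem}

\begin{proof}
We recall two facts about a continuous semimartingale $Y$ \cite[Chapter VI]{RY}. The measure $d\langle Y\rangle$ does not charge $\{Y=0\}$. If $Y\ge0$, then $\int\one_{\{Y=0\}}dY$ is nondecreasing, being half the local time at zero. Write $Z=Z^z$.

\smallskip
\noindent\textsc{Step} 1. \emph{For any running reward satisfying \textup{(A)}, $dA_s=|h(Z_s)|\,ds$ on $\{s:Z_s\in U\cap\Dc^\circ\}$.} Fix a bounded open interval $I$ and an open ball $B$ with $\bar I\times\bar B\subset U$. By countability, it suffices to prove the claim on the random set $H=\{s\in T_B\cap[t,T]:Z_s\in I\times B\}$.

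Choose a smooth $\chi\ge0$ with $\{\chi>0\}=I\times B$, and $\tilde g\in C_c^3(U)$ equal to $g$ near $\bar I\times\bar B$. Put $u_s=(v-\tilde g)(Z_s)$ and $Y_s=\chi(Z_s)u_s\ge0$. The martingale part $N$ of $u$ is square-integrable, and
\begin{equation}\label{dY}
dY=\chi(Z)\,dN+u\,d\chi(Z)+d\langle\chi(Z),N\rangle-\chi(Z)\big(h(Z)\,ds+dA\big).
\end{equation}
Hence $dY$ is the sum of the differential of a martingale, of a term $\kappa_s\,ds$ with $\E\int_t^T|\kappa_s|\,ds<\infty$, and of $-\chi(Z)\,dA$. The function $y(s)=\E[Y_s]$ therefore has bounded variation, and the singular part of the measure $dy$ is nonpositive.

For $s\in T_B$ we have $Y_s=0$, so $y(s)=0$. Thus $y'=0$ almost everywhere on $T_B$, and
\[
\E\int_t^T\one_{T_B}(s)\,dY_s=\int_t^T\one_{T_B}(s)\,dy(s)\le0.
\]
The process $\int\one_{T_B}dY=\int\one_{T_B}\one_{\{Y=0\}}dY$ is nondecreasing, so it vanishes. In particular $\one_H\,dY=0$. On $H$ we have $u=0$, and therefore $d\langle N\rangle=0$, so the first three terms on the right of \eqref{dY} vanish there. Since $\chi(Z)>0$ on $H$, we get $dA=-h(Z)\,ds$ on $H$. As $dA\ge0$, this is the claim.

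\smallskip
\noindent\textsc{Step} 2. \emph{Proof of \eqref{Comp1}.} The process $w=(v_1-v_2)(Z)$ is nonnegative, vanishes at $T$, and satisfies
\[
dw=d(M^1-M^2)-(f_1-f_2)(Z)\,ds+d(A^2-A^1).
\]
On $\{w>0\}$ we have $Z\in\Cc_1$, so $dA^1=0$. On $\{w=0\}$ the two facts recalled above give $d(A^2-A^1)\ge(f_1-f_2)(Z)\,ds\ge0$. Hence $A^2-A^1$ is nondecreasing. Moreover,
\[
\E[A^2_T-A^1_T]=\E\int_t^T(f_1-f_2)(Z_s)\,ds-w_t.
\]
While $Z\in G$ we have $dA^1=0$ and, by \textsc{Step} 1, $dA^2=|h_2(Z)|\,ds$. This gives \eqref{Comp1}.

\smallskip
\noindent\textsc{Step} 3. \emph{A second moment bound.} Let $K'$ be an open neighborhood of $K$, within distance $1$ of $K$, whose closure lies in $U$. The set $K'\cap G$ is a countable union of products of a Borel set of times and an open ball. So $|h_2|\one_{K'\cap G}$ is an increasing limit of bounded Borel functions $\varphi_0\geq0$ that are continuous in $x$. It suffices to bound $\int_Q\varphi_0$ for one such function.

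Set $\varphi=f_1-f_2$, $\Ic_0^x=\int_0^T\varphi_0(Z^{0,x}_s)\,ds$ and $\Ic^x=\int_0^T\varphi(Z^{0,x}_s)\,ds$. By the Markov property and \eqref{Comp1}, as in the proof of Garsia's inequality,
\[
\E[(\Ic_0^x)^2]=2\,\E\int_0^T\varphi_0(Z^{0,x}_s)\int_s^T\varphi_0(Z^{0,x}_r)\,dr\,ds\le2\,\E[\Ic_0^x\,\Ic^x].
\]
Therefore $\|\Ic_0^x\|_2\le2\|\Ic^x\|_2$, the norms being those of $L^2(\P)$.

\smallskip
\noindent\textsc{Step} 4. \emph{Proof of \eqref{Comp2}.} Mollify $b,\sigma$ in $x$ at scale $1/j$. Let $X^{j,x}$ be the corresponding solution started at $(0,x)$, and define $\Ic_0^{j,x}$ and $\Ic^{j,x}$ accordingly. Almost surely, the maps $x\mapsto X_s^{j,x}$ are $C^1$ diffeomorphisms of $\R^d$ \cite[Theorem 4.6.5]{Kunita}. The logarithm of their Jacobian determinant $D_s^{j,x}$ is an It\^o process started at $0$, whose coefficients are bounded in terms of the Lipschitz constant. Hence
\[
\E\sup_s(D_s^{j,x})^4+\E\sup_s(D_s^{j,x})^{-1}\le C,
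\]
uniformly in $j$ and $x$. Put $\varpi(x)=(1+|x|^2)^{-d}$. By linear growth, $e^{-Cs}\varpi(X_s^{j,x})^4$ is a supermartingale for some $C$. So $(s,X^{j,x}_s)$ visits $K'$ with probability at most $C\varpi(x)^4$. A change of variables and H\"older's inequality, with exponents $2,4,4$, give
\[
\int_Q\varphi_0\,dz=\int_{\R^d}\E\int_0^T\varphi_0(s,X^{j,x}_s)D_s^{j,x}\,ds\,dx\le C\int_{\R^d}\|\Ic_0^{j,x}\|_2\,\varpi(x)\,dx.
\]
In the same way, by the Cauchy--Schwarz inequality,
\begin{align*}
\bigg(\int_{\R^d}\|\Ic^{j,x}\|_2\,\varpi\,dx\bigg)^2&\le C\int_Q\E\big[\varphi^2(s,X_s^{j,x})\big]\varpi(x)\,ds\,dx\\
&\le C\bigg(\int_Q\E\big[\varphi^4(s,X^{j,x}_s)D^{j,x}_s\big]\bigg)^{1/2}\bigg(\int_Q\E\big[(D_s^{j,x})^{-1}\big]\varpi^2\bigg)^{1/2}\le C\|\varphi\|_{L^4(Q)}^2.
\end{align*}
The left-hand side is also at most $C(\sup\varphi)^2$. As $j\to\infty$, $X^{j,x}\to X^{0,x}$ uniformly in probability. Since $\varphi_0$ and $\varphi$ are bounded and continuous in $x$, these inequalities pass to the limit. Together with \textsc{Step} 3 they give \eqref{Comp2}.
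\end{proof}

\noindent\textbf{Size of the boundary.} For a Borel set $E\subset U$, let
\[
\mm(E)=\int_E|h|\,dz+\sup_{z\in Q}\E\int_t^T(|h|\one_E)(Z_s^z)\,ds.
\]

\begin{Theorem}\label{T:Size}
For every compact set $K\subset U$ there is a constant $C$ such that the following statements hold for all $r\in(0,1]$.
\begin{enumerate}[\upshape i)]
\item $\mm(K\cap\{|\Gamma|<r\})\le Cr$.
\item $\mm(\{(t,x)\in K:\dist(x,\partial(\Cc_t))<r\})\le C\omega(r)$.
\item Under \textup{(B)}, $\mm(\{z\in K:\dist(z,\partial\Cc)<r\})\le C\omega(r)$.
\item Let $(b',\sigma',f',g)$ satisfy \textup{(A)}, with arbitrary constants and modulus, and let $\Cc'$ be its continuation region. If
\begin{equation}\label{Pert}
|b'-b|+|\sigma'-\sigma|\le r(1+|x|),\qquad|f'-f|\le r(1+|x|)^q\qquad\text{on }Q,
\end{equation}
then $\mm(K\cap(\Cc\,\triangle\,\Cc'))\le C\omega(r)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Apply Theorem \ref{T:Comp} with $f_1=f+r$ and $f_2=f-r$. By \eqref{Level} and the continuity of $\Gamma$ in $x$, the set $G$ contains $U\cap\{|\Gamma|<r\}$. Since $|h|\le|h_2|+r$, we obtain i), in fact for all $r>0$.

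Since $\mm(K)<\infty$, it is enough to prove the other statements for small $r$. The set in ii) is Borel, because its defining condition says that $B_r(x)$ meets both $\Cc_t$ and $\Dc_t$. By \eqref{Level} and Theorem \ref{T:Index}, $\Gamma(t,y)=0$ whenever $(t,y)\in U$ and $y\in\partial(\Cc_t)$. Under (B), also $\Gamma=0$ on $\partial\Cc\cap U$. Cover $K$ by finitely many of the balls given by Theorem \ref{T:Index}. That theorem shows that each of the sets in ii), iii) and iv) lies in $K\cap\{|\Gamma|<C\omega(r)\}$. We conclude by i).
\end{proof}

\begin{Remark}
Statements i), ii) and iv) need no regularity of $b,\sigma,f$ in time. They therefore apply to a McKean--Vlasov state process, as in \cite{CPMF}, once its flow of marginal laws is inserted in the coefficients.
\end{Remark}

\noindent\textbf{Rectifiability.} We state the main result in local form, treating time as one more variable. Let $O\subset\R^n$ be open, let $\beta:O\to\R^n$ and $\varsigma:O\to\R^{n\times m}$ be locally Lipschitz, and put $\Ac=\beta\cdot\partial_y+\frac12\tr(\varsigma\varsigma^T\partial_y^2)$. For a unit vector $\nu$, $\alpha\in(0,1)$ and $\rho>0$, define the open truncated cone
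\[
\Kc(\nu,\alpha,\rho)=\{k\in\R^n:\ \nu\cdot k>\alpha|k|,\ |k|<\rho\}.
\]

\begin{Theorem}\label{T:Local}
Let $h$ be continuous on $O$, and let $u\ge0$ be a continuous viscosity solution of
\begin{equation}\label{Obstacle}
\max\{\Ac u+h,\ -u\}=0\qquad\text{in }O.
\end{equation}
Set $F=O\cap\partial\{u>0\}$ and $F^*=F\cap\{h\ne0\}$.
\begin{enumerate}[\upshape i)]
\item If $u$ and $h$ locally have modulus of continuity $C\omega$, then for every compact $K_0\subset O$,
\[
\int_{\{y\in K_0:\ \dist(y,F)<r\}}|h|\,dy=O(\omega(r))\qquad\text{as }r\to0.
\]
In particular, $|F^*|=0$ with no further assumption on $u$ and $h$.
\item If $u$ and $h$ are locally Lipschitz, then $F^*$ is rectifiable and its compact subsets have finite $\Hc^{n-1}$ measure. More precisely, for every $\alpha\in(0,1)$, the set $F^*$ is the disjoint union of an $\Hc^{n-1}$-null set and countably many Borel sets $F_j$ such that, for some $\nu_j$ and $\rho_j$,
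\begin{equation}\label{Cones}
F_j+\Kc(\nu_j,\alpha,\rho_j)\subset\{u>0\},\qquad|\nu_j\cdot(y-y')|\le\alpha|y-y'|\quad\text{for }y,y'\in F_j.
\end{equation}
\end{enumerate}
\end{Theorem}

\begin{proof}
\textsc{Step} 1. \emph{Reduction to a stopping problem, and proof of \textup{i)}.} Take $\chi,\chi_1\in C_c^\infty(O)$ with values in $[0,1]$, such that $\chi=1$ near $K_0$ and $\chi_1=1$ near the support of $\chi$. Let $\bar u=\chi_1u$ and $\zeta(t)=1-(t-1)_+^3$. Consider the stopping problem with $d=n$, $T=2$, $U=(0,2)\times\R^n$ and
\[
b=\chi^2\beta,\qquad\sigma=\chi\varsigma,\qquad f(t,y)=\zeta(t)\chi^2(y)h(y)-\zeta'(t)\bar u(y),\qquad g=0,
\]
all extended by zero outside $O$. It satisfies (A).

We claim that its value is $V(t,y)=\zeta(t)\bar u(y)$. Let a test function $\varphi$ touch $V$ from above or below at $(t,y)$, with $0<t<2$. Then $\partial_t\varphi=\zeta'\bar u$ at that point, and $\tilde\varphi=\varphi(t,\cdot)/\zeta(t)$ touches $\bar u$ at $y$ from the same side. So, at $(t,y)$,
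\[
\partial_t\varphi+\Lc\varphi+f=\zeta\chi^2(\Ac\tilde\varphi+h).
\]
If $\chi(y)=0$, this vanishes, and both viscosity inequalities for \eqref{VI} hold because $V\ge0$. If $\chi(y)>0$, then $\bar u=u$ near $y$, and the required inequality follows from \eqref{Obstacle}. As $V(2,\cdot)=0$, Proposition \ref{P:Known} iii) proves the claim. Consequently,
\begin{equation}\label{Stationary}
\Gamma(t,y)>0\iff\bar u(y)>0,\qquad t\in[0,2).
\end{equation}

Let $I=[\frac14,\frac34]$ and $K=I\times K_0$. On $K$ we have $f+\partial_tg+\Lc g=h(y)$. Theorem \ref{T:Size} ii) now gives the estimate in i). Continuous functions have some modulus on the support of $\chi_1$, so $|F^*|=0$ in all cases.

From now on $u$ and $h$ are locally Lipschitz. By i), the $r$-neighborhood of a compact subset of $F^*$ has volume $O(r)$. Such a set can therefore be covered by $O(r^{1-n})$ balls of radius $2r$, and it has finite $\Hc^{n-1}$ measure.

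\smallskip
\noindent\textsc{Step} 2. \emph{Reduction to a cone property.} Let $F^\alpha$ be the set of $y\in F^*$ such that $y+\Kc(\nu,\alpha,\rho)\subset\{u>0\}$ for some $\nu$ and $\rho$. For fixed $\rho$, this condition defines a relatively closed subset of $F^*$, whether or not $\nu$ is also fixed. So $F^\alpha$ is Borel. It suffices to prove that
\begin{equation}\label{Goal}
\Hc^{n-1}(F^*\setminus F^\alpha)=0\qquad\text{for all }\alpha\in(0,1).
\end{equation}
Indeed, $\Kc(\nu',\alpha,\rho)\subset\Kc(\nu,\frac\alpha2,\rho)$ when $|\nu-\nu'|\le\frac\alpha2$. Hence $F^{\alpha/2}$ splits into countably many Borel sets $F_j$ that satisfy the inclusion in \eqref{Cones} and have $\diam F_j<\rho_j$. Since $u=0$ on $F_j$, neither $y-y'$ nor $y'-y$ lies in the cone when $y,y'\in F_j$. This is the inequality in \eqref{Cones}, and it shows that $F_j$ lies in a Lipschitz graph over $\nu_j^\perp$.

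To prove \eqref{Goal}, let $K_0\subset O$ be a closed ball on which $|h|\ge\kappa>0$. By \textsc{Step} 1 and inner regularity, it is enough to show that $\Hc^{n-1}(E)=0$ for every compact $E\subset F^*\setminus F^\alpha$ contained in the interior of $K_0$. We use the stopping problem of \textsc{Step} 1. By Theorem \ref{T:Index}, $\Gamma$ is Lipschitz in $y$ on $K$, with some constant $C_1$. By \eqref{Stationary}, it vanishes on $I\times E$. Let $E^r$ be the open $r$-neighborhood of $E$. For small $r$,
\begin{equation}\label{Near}
|\Gamma|\le C_1r\qquad\text{on }I\times E^r.
\end{equation}

Fix $\theta\in(0,1)$. Below, $r$ is sufficiently small depending on $\theta$, but the constants $C,C_i$ depend neither on $\theta$ nor on $r$. The functions $b,\sigma,\chi^2h,\bar u$ are Lipschitz and have compact support. By the theorems of Rademacher and Egorov, there are $\rho>0$ and an open set $\Nc\subset\R^n$ with
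\[
|\Nc|^{1/4}\le\theta^{n+5}
\]
such that $H=(b,\sigma,f)$ satisfies the uniform differentiability condition \eqref{UnifDiff} outside $\Nc$. Here $DH$ is formed from the derivatives of the four functions, each set equal to zero where it does not exist.

\smallskip
\noindent\textsc{Step} 3. \emph{Near the boundary, the index is rarely sensitive to $\Nc$.} Let $\Gamma^r$ be defined by \eqref{Index} with running reward $f+r\one_\Nc$, and set
\[
S=\{(t,y)\in I\times E^r:\ \Gamma^r(t,y)>\Gamma(t,y)+r\theta^4\}.
\]
We claim that
\begin{equation}\label{Bad}
|S|\le C\theta^{n+1}r.
\end{equation}
Take Lipschitz functions $0\le\varphi_j\uparrow\one_\Nc$. By monotone convergence, the indices for $f+r\varphi_j$ increase to $\Gamma^r$. For $|\lambda|\le(C_1+1)r\le\kappa/2$, apply \eqref{Comp2} with $f_1=f+r\varphi_j-\lambda$ and $f_2=f-\lambda$. Then $|h_2|\ge\kappa/2$ on $K$. Using \eqref{Level} and letting $j\to\infty$, we get
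\[
|K\cap\{\Gamma<\lambda<\Gamma^r\}|\le Cr|\Nc|^{1/4}\le Cr\theta^{n+5}.
\]
Integrate over $|\lambda|\le(C_1+1)r$. By \eqref{Near}, every point of $S$ belongs to the set on the left for an interval of such $\lambda$ of length $r\theta^4$. So $r\theta^4|S|\le Cr^2\theta^{n+5}$, which is \eqref{Bad}.

\smallskip
\noindent\textsc{Step} 4. \emph{A one-sided expansion.} Call the points of $(I\times E^r)\setminus S$ \emph{good}. Let $(t,y)$ be good, and let $\tau_j$ be a maximizing sequence for $\Gamma(t,y)$. In the notation of Proposition \ref{P:Lin},
\[
\Phi_{\tau_j}(t,y)+r\,\pi_{\tau_j}(\Nc)\le\Gamma^r(t,y)\le\Gamma(t,y)+r\theta^4.
\]
Hence $\limsup_j\pi_{\tau_j}(\Nc)\le\theta^4$. Apply that proposition to each $\tau_j$, use $\Gamma\ge\Phi_{\tau_j}$, and pass to a subsequence. We obtain a vector $p$ with $|p|\le C_2$ such that
\begin{equation}\label{Sub}
\Gamma(t,y+k)\ge\Gamma(t,y)+p\cdot k-C_2\theta|k|\qquad\text{for }|k|\le\theta\rho.
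\end{equation}

For all sufficiently small $r$, every such vector satisfies $|p|\le C_2\theta/\alpha$. Otherwise there are $r_j\to0$ and good points $(t_j,y_j)$ at scale $r_j$, with vectors $p_j$, such that $y_j\to y\in E$, $p_j\to p$ and $|p|\ge C_2\theta/\alpha$. Let $k\in\Kc(p/|p|,\alpha,\theta\rho)$. By \eqref{Near} and \eqref{Sub}, the latter applied with the increment $k+y-y_j$,
\[
\liminf_j\Gamma(t_j,y+k)\ge p\cdot k-C_2\theta|k|>0.
\]
By \eqref{Stationary}, $u(y+k)>0$. Thus $y\in F^\alpha$, contrary to the choice of $E$.

So, for small $r$ and every good point $(t,y)$,
\begin{equation}\label{Flat}
\Gamma(t,y')\ge\Gamma(t,y)-C_3\theta r\qquad\text{for }|y'-y|\le2r.
\end{equation}

\smallskip
\noindent\textsc{Step} 5. \emph{Conclusion.} Let $B_r(y_1),\dots,B_r(y_N)$ be a maximal family of disjoint balls centered in $E$. Fix $i$ and $t\in I$, and suppose that $|S_t\cap B_r(y_i)|<\frac12\theta^n|B_r|$. Then there is a good point $(t,y)$ with $y\in B_{\theta r}(y_i)$. At this point $\Gamma\ge-C_1\theta r$, so \eqref{Flat} gives $\Gamma(t,\cdot)\ge-(C_1+C_3)\theta r$ on $B_r(y_i)$. On the other hand, \eqref{Flat} with $y'=y_i$ gives $\Gamma\le C_3\theta r$ at every good point of $\{t\}\times B_r(y_i)$. Hence $|\Gamma(t,\cdot)|<C_4\theta r$ on at least half of $B_r(y_i)$.

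Whether or not the supposition holds, we therefore have
\[
\tfrac12|B_r|\le\theta^{-n}|S_t\cap B_r(y_i)|+\big|B_r(y_i)\cap\{|\Gamma(t,\cdot)|<C_4\theta r\}\big|.
\]
Sum over $i$ and integrate over $t\in I$. By \eqref{Bad} and Theorem \ref{T:Size} i), $Nr^n\le C\theta r$. The balls $B_{2r}(y_i)$ cover $E$, so letting $r\to0$ gives $\Hc^{n-1}(E)\le C\theta$. Since $\theta$ is arbitrary, \eqref{Goal} follows.
\end{proof}

\begin{Corollary}\label{C:Rect}
Assume \textup{(B)} with $\omega(r)=r$. Then $\partial\Cc\cap U\cap\{h\ne0\}$ is rectifiable in $\R^{d+1}$, and its compact subsets have finite $\Hc^d$ measure. For every $\alpha\in(0,1)$ it has a decomposition as in \eqref{Cones}, with cones contained in $\Cc$.
\end{Corollary}

\begin{proof}
By Theorem \ref{T:Index} ii), $u=v-g$ is locally Lipschitz on $U$, and so is $h$ by assumption. By Proposition \ref{P:Known} iii), $u$ solves \eqref{Obstacle} in $O=U$ with $\Ac=\partial_t+\Lc$. Apply Theorem \ref{T:Local} with $n=d+1$.
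\end{proof}

\noindent\textbf{Zeros of $h$.} For a degenerate diffusion, the boundary may well reach the set $\{h=0\}$. The next theorem covers these points.

\begin{Theorem}\label{T:Zeros}
Assume \textup{(C)}. Suppose that every point of $\partial\Cc\cap U$ at which $h=0$ has a neighborhood where $h$ is $C^1$ and $\nabla_{(t,x)}h\ne0$. Then $\partial\Cc\cap U$ is rectifiable, and $\Hc^d(\partial\Cc\cap K)<\infty$ for every compact $K\subset U$.
\end{Theorem}

\begin{proof}
By Corollary \ref{C:Rect}, it suffices to work in a small ball $B$, with $\bar B\subset U$, centered at a point of $\partial\Cc$ where $h=0$. The set $B\cap\{h=0\}$ is a $C^1$ hypersurface of finite measure. So we only need to show that $F^*=\partial\Cc\cap B\cap\{h\ne0\}$ has finite $\Hc^d$ measure.

If $B$ is small, there are $c>0$ and a basis of unit vectors $e_0,\dots,e_d$ such that $\partial_{e_i}h\ge c$ on $B$ for all $i$. By Theorem \ref{T:Index}, there is $\Lambda$ such that $\Gamma$ is $\Lambda$-Lipschitz and $\Gamma+\frac\Lambda2|z|^2$ is convex on $B$. We also have $h\le\Gamma$ on $U$. Indeed, if $\lambda=\Gamma(z)$, then $g$ touches the value function for $f-\lambda$ from below at $z$, and the supersolution property gives $h(z)-\lambda\le0$.

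\smallskip
\noindent\textsc{Step} 1. \emph{The functions $w_\eps=\min(\Gamma^+,\eps)/\eps$ satisfy $\int_B|\partial_{e_i}w_\eps|\,dz\le C$, uniformly in $\eps\in(0,1]$.} Restrict all functions to a chord of $B$ parallel to $e_i$, parametrized by arc length $s$ in the direction $e_i$. Primes denote derivatives in $s$. We split $\int(w_\eps')^+ds$ into three parts.

On $\{h\ge0\}$, the derivative $w'_\eps$ vanishes almost everywhere outside $\{0\le h<\eps\}$, because $h\le\Gamma$. This interval has length at most $\eps/c$, so it contributes at most $\Lambda/c$.

Call $s$ \emph{steep} if $h(s)<0$ and $\Gamma'(s)>\frac\Lambda c|h(s)|$. Let $s$ be steep, and let $s_1>s$ be a point of differentiability with $h(s_1)<0$. Then $s_1-s\le|h(s)|/c$, and semiconvexity gives $\Gamma'(s_1)\ge\Gamma'(s)-\Lambda(s_1-s)>0$. So all steep points lie in one interval on which $w_\eps$ is nondecreasing. They contribute at most $1$.

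At almost every other point, $(w_\eps')^+\le\frac\Lambda{c\eps}|h|\one_{\{0<\Gamma<\eps\}}$.

Since $0\le w_\eps\le1$, we have $\int|w_\eps'|\le1+2\int(w'_\eps)^+$. Integrating over the chords and using Theorem \ref{T:Size} i) proves the claim.

\smallskip
\noindent\textsc{Step} 2. \emph{Counting boundary points on chords.} Choose $\alpha>0$ such that $\max_i|\nu\cdot e_i|\ge2\alpha$ for all unit vectors $\nu$. Up to a null set, decompose $F^*$ into disjoint sets $F_j$ as in \eqref{Cones}. For each $j$, pick $i=i(j)$ with $|\nu_j\cdot e_i|\ge2\alpha$, and let $P_i$ be the orthogonal projection onto $e_i^\perp$.

Let $z,z'\in F_j$, and write $z-z'=se_i+y$ with $y\perp e_i$. Then
\[
2\alpha|s|-|y|\le|\nu_j\cdot(z-z')|\le\alpha(|s|+|y|),
\]
so $|z-z'|\le(2+1/\alpha)|y|$. Therefore $\Hc^d(F_j)\le(2+1/\alpha)^d\,\Hc^d(P_iF_j)$.

Every point of $F_j$ is a zero of $\Gamma$. It is also a limit of points of the same chord where $\Gamma>0$, because the cone contains small positive multiples of $e_i$ or of $-e_i$. Given finitely many such points on a chord, choose disjoint intervals around them. For small $\eps$, $w_\eps$ has variation at least $1$ on each interval. Hence, on the chord through $y\in e_i^\perp$,
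\[
\sum_{j:\,i(j)=i}\one_{P_iF_j}(y)\le\liminf_{k\to\infty}\int|w_{1/k}'|\,ds.
\]
By Fatou's lemma and \textsc{Step} 1, $\sum_j\Hc^d(F_j)<\infty$.
\end{proof}

\begin{Remark}[Sharpness]\label{R:Sharp}
Let $d=1$, $T=3$, $b=\sigma=g=0$ and $U=(0,2)\times\R$. For $k\in\{0,1,2\}$ and a continuous $\xi:\R\to[0,\frac12]$, set
\[
f(t,x)=(t-1)^k\Big(c_k\big(2^{k+1}-\xi(x)\big)(t-2)_+^3-1\Big),\qquad\frac1{c_k}=(k+1)\int_2^3(s-1)^k(s-2)^3\,ds.
\]
Then $h=-(t-1)^k$ on $U$. On $(1,3]$ the function $f(\cdot,x)$ starts negative and changes sign at most once. For $1<t<2$ it is therefore optimal to stop either at once or at time $3$, and
\[
v(t,x)=\frac1{k+1}\big((t-1)^{k+1}-\xi(x)\big)^+.
\]
So $\partial\Cc$ contains the graph $t=1+\xi(x)^{1/(k+1)}$ over $\{\xi>0\}$.

Take $k=0$ and $\gamma\in(0,1)$. Let $\xi$ be a $\gamma$-H\"older Weierstrass function with values in $[\frac14,\frac12]$, whose oscillation on every short interval of length $r$ is at least $cr^\gamma$ \cite[Chapter 11]{Falconer}. For $K=[1,\frac32]\times[0,1]$, the sets in Theorem \ref{T:Size} ii) and iii) have area at least $cr^\gamma$. So the rate $\omega(r)=r^\gamma$ cannot be improved. The graph has infinite length, so H\"older rewards do not suffice in Corollary \ref{C:Rect}, nor H\"older solutions in Theorem \ref{T:Local} ii).

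Now take $k\in\{1,2\}$ and $a=k+\gamma$. Let $\xi$ consist of rescaled copies of a smooth bump, of heights $\frac12\ell_j^a$, on adjacent intervals of lengths $\ell_j=j^{-(k+1)/a}$. Then $\sum_j\ell_j<\infty$ and $\xi\in C^{k,\gamma}$. The bumps of $\xi^{1/(k+1)}$ have heights of order $1/j$, so $\partial\Cc$ has infinite length in a compact subset of $U$. For $k=1$ we have $\nabla h\ne0$, so semiconvexity in Theorem \ref{T:Zeros} cannot be replaced by $C^{1,\gamma}$ regularity. For $k=2$ Assumption (C) holds, so the condition on $\nabla h$ cannot be dropped.
\end{Remark}

\section{Regularity of the index}\label{S:Index}

The denominator in \eqref{Index} can be arbitrarily small, so every error must be bounded by a multiple of $\E[\tau-t]$. The following elementary lemma does this. A related bound, for constant $\sigma$, is \cite[Lemma 3.5]{DS}.

\begin{Lemma}\label{L:Stop}
Let $dV=\mu_s\,ds+\eta_s\,dW_s$ be an It\^o process in $\R^N$ on $[t,T]$. Suppose that $V_t$ is deterministic, $|V_t|\le\Lambda$ and $|\mu|+|\eta|\le\Lambda(1+|V|)$. For all $p\ge0$ and $\delta>0$ there is $C=C(\Lambda,T,N,m,p,\delta)$ such that, for every $\tau\in\Tc_{t,T}$,
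\[
\E\bigg[\int_t^\tau(1+|V_s|)^p\,ds+(1+|V_\tau|)^p\,\one_{\{|V_\tau-V_t|\ge\delta\}}\bigg]\le C\,\E[\tau-t].
\]
\end{Lemma}

\begin{proof}
We may assume $p\ge2$. By It\^o's formula, $\Psi_s=|V_s-V_t|^p$ has drift at most $c(1+\Psi_s)$ for some constant $c$. So $e^{-(c+1)(s-t)}\Psi_s$ has drift at most $e^{-(c+1)(s-t)}(c-\Psi_s)$. Since $\Psi_t=0$, localization and Fatou's lemma give
\[
\E\bigg[\Psi_\tau+\int_t^\tau\Psi_s\,ds\bigg]\le c\,e^{(c+1)T}\,\E[\tau-t].
\]
Finally, $(1+|V_s|)^p\le C(1+\Psi_s)$, and $1\le\delta^{-p}\Psi_\tau$ when $|V_\tau-V_t|\ge\delta$.
\end{proof}

\begin{Theorem}\label{T:Index}
Every $z_0\in U$ is the center of a ball $B\subset U$ on which $\Gamma$ is bounded and on which the following statements hold, for some constant $C$.
\begin{enumerate}[\upshape i)]
\item Let $r\in(0,1]$, and let $\Gamma'$ be the index of data as in Theorem \ref{T:Size} \textup{iv)}; the case $\Gamma'=\Gamma$ is included. If $(t,x),(t,x')\in B$ and $|x-x'|\le r$, then $|\Gamma'(t,x')-\Gamma(t,x)|\le C\omega(r)$.
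\item Under \textup{(B)}, $\Gamma$ and $v-g$ have modulus of continuity $C\omega$ on $B$.
\item Under \textup{(C)}, $\Gamma+C|z|^2$ is convex on $B$.
\end{enumerate}
\end{Theorem}

\begin{proof}
\textsc{Step} 1. \emph{Splitting the reward.} Choose $\delta$ with $\bar B_{3\delta}(z_0)\subset U$, and set $B=B_\delta(z_0)$. Let $\chi\in C_c^\infty(B_{3\delta}(z_0))$ take values in $[0,1]$ and equal $1$ on $B_{2\delta}(z_0)$. Put
\[
\phi=f+(\partial_t+\Lc)(\chi g),\qquad\psi=(1-\chi)g.
\]
By It\^o's formula, for $z\in B$,
\[
J(z,\tau)-g(z)=\E\bigg[\int_t^\tau\phi(Z^z_s)\,ds+\psi(Z^z_\tau)\bigg].
\]
Under each of (A), (B) and (C), the functions $\phi$ and $\psi$ satisfy the conditions imposed on $f$, with larger constants. For (C), this follows from the product rule
\begin{equation}\label{Product}
\mathsf S(\phi_1\phi_2)(z,z')=\phi_1(\bar z)\,\mathsf S\phi_2(z,z')+\phi_2(\bar z)\,\mathsf S\phi_1(z,z')+\sum_{y=z,z'}\big(\phi_1(y)-\phi_1(\bar z)\big)\big(\phi_2(y)-\phi_2(\bar z)\big),
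\end{equation}
where $\bar z=\frac{z+z'}2$. Moreover, $\psi$ vanishes within distance $\delta$ of $B$. Lemma \ref{L:Stop} with $V=Z^z$ shows that $|\Phi_\tau|\le C$ on $B$, uniformly in $\tau$.

\smallskip
\noindent\textsc{Step} 2. \emph{Proof of \textup{i)}.} Let $Z=(s,X)$ start at $(t,x)$, and let $Z'=(s,X')$ start at $(t,x')$ with the primed coefficients. By \eqref{Pert}, the process $V=(Z,Z',(X'-X)/r)$ satisfies the hypotheses of Lemma \ref{L:Stop}, with a constant independent of $r$ and of the primed data. Define $\phi'$ from the primed data as in \textsc{Step} 1. Then $|\phi'-\phi|\le Cr(1+|x|)^q$. Using $\omega(ar)\le(1+a)\omega(r)$, we find, for some $p$,
\begin{align*}
|\phi'(Z'_s)-\phi(Z_s)|&\le C\omega(r)(1+|V_s|)^p,\\
|\psi(Z'_\tau)-\psi(Z_\tau)|&\le C\omega(r)(1+|V_\tau|)^p\,\one_{\{|V_\tau-V_t|\ge\delta\}}.
\end{align*}
The lemma gives $|\Phi'_\tau(t,x')-\Phi_\tau(t,x)|\le C\omega(r)$ for all $\tau$, and i) follows.

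\smallskip
\noindent\textsc{Step} 3. \emph{Proof of \textup{ii)}.} To compare different initial times we rescale the time interval, a device also used in \cite{BCQ}. By Proposition \ref{P:Known} i), applied to all the rewards $f-\lambda$, the supremum in \eqref{Index} may be restricted to $\tilde\Tc_{t,T}$. On the convex set $Q\times[\delta,T]$, define
\begin{gather*}
\hat b(s,x,\ell)=\big(\ell,\ \ell\,b(s,x),\ 0\big),\qquad\hat\sigma(s,x,\ell)=\big(0,\ \sqrt\ell\,\sigma(s,x),\ 0\big),\\
\hat\phi(s,x,\ell)=\phi(s,x),\qquad\hat\psi(s,x,\ell)=\psi(s,x)/\ell.
\end{gather*}
Fix one Brownian motion $\hat W$ on $[0,1]$. For $z=(t,x)\in B$, let $Y^z$ solve
\[
dY_a=\hat b(Y_a)\,da+\hat\sigma(Y_a)\,d\hat W_a,\quad a\in[0,1],\qquad Y_0=(t,x,T-t).
\]
Its first and last coordinates are $t+(T-t)a$ and $T-t$, which are deterministic and affine in $z$. By Brownian scaling and strong uniqueness,
\[
\Gamma(z)=\sup_\rho\hat\Phi_\rho(z),\qquad(v-g)(z)=\sup_\rho\,(T-t)\,\E[\rho]\,\hat\Phi_\rho(z)^+,
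\]
where
\[
\hat\Phi_\rho(z)=\frac1{\E[\rho]}\,\E\bigg[\int_0^\rho\hat\phi(Y^z_a)\,da+\hat\psi(Y^z_\rho)\bigg].
\]
Here $\rho$ ranges over the $[0,1]$-valued stopping times of $\hat W$ with $\E[\rho]>0$. This family does not depend on $z$.

Let $z\ne z'$ in $B$, and set $r=|z-z'|$ and $\Delta=(Y^z-Y^{z'})/r$. The first and last coordinates of $\Delta$ are bounded by $1$. By (B), the drift and the diffusion coefficient of $\Delta$ are thus bounded by $C(1+|Y^z|+|\Delta|)$. So Lemma \ref{L:Stop} applies on $[0,1]$ to $(Y^z,Y^{z'},\Delta)$. As in \textsc{Step} 2, we get $|\hat\Phi_\rho(z)-\hat\Phi_\rho(z')|\le C\omega(r)$. Together with $|\hat\Phi_\rho|\le C$, this proves ii).

\smallskip
\noindent\textsc{Step} 4. \emph{Proof of \textup{iii)}.} Keep the notation of \textsc{Step} 3, and put
\[
\bar z=\tfrac12(z+z'),\qquad\bar Y=\tfrac12(Y^z+Y^{z'}),\qquad\Xi=2(\bar Y-Y^{\bar z})/r^2,\qquad V'=(Y^z,Y^{z'},Y^{\bar z},\Delta).
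\]
Then $\Xi_0=0$, and $\bar Y$ differs from $Y^{\bar z}$ only in the $x$-coordinates. For any function $\varphi$,
\begin{equation}\label{Second}
\varphi(Y^z)+\varphi(Y^{z'})-2\varphi(Y^{\bar z})=\mathsf S\varphi(Y^z,Y^{z'})+2\big(\varphi(\bar Y)-\varphi(Y^{\bar z})\big).
\end{equation}
Apply this to $\hat b$ and $\hat\sigma$. By (C) and \eqref{Product}, the coefficients of $\Xi$ are bounded by $C(R+|\Xi|)$, where $R=(1+|V'|^2)^{p_0}$ and $p_0$ is large. By It\^o's formula, the coefficients of $R$ are bounded by $CR$. Hence Lemma \ref{L:Stop} applies to $V=(V',R,\Xi)$.

For $\varphi=\hat\phi$ and $\varphi=\hat\psi$, (C) and \eqref{Product} show that \eqref{Second} is at least $-Cr^2(1+|V|)^p$, for some $p$. For $\varphi=\hat\psi$ it vanishes unless $|V-V_0|\ge\delta$. The lemma gives $\mathsf S\hat\Phi_\rho(z,z')\ge-Cr^2$ for all $\rho$. Therefore
\[
2\Gamma(\bar z)\le\Gamma(z)+\Gamma(z')+C|z-z'|^2.
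\]
Since $\Gamma$ is continuous, this proves iii).
\end{proof}

\noindent The last result is the linearization used in the proof of Theorem \ref{T:Local}. Given $(t,x)$ and $\tau\in\Tc_{t,T}$ with $\E[\tau]>t$, write
\[
\langle\xi\rangle_\tau=\frac1{\E[\tau-t]}\,\E\int_t^\tau\xi_s\,ds,\qquad\pi_\tau(\Nc)=\big\langle\one_\Nc(X^{t,x})\big\rangle_\tau.
\]
The first expression is an average with respect to a probability measure.

\begin{Proposition}\label{P:Lin}
Let $g=0$, and let $H=(b,\sigma,f)$ be $L$-Lipschitz in $x$. Let $\Nc\subset\R^d$ be Borel and $\theta,\rho>0$. Suppose that $DH=(Db,D\sigma,Df)$ is a Borel field of linear maps of norm at most $L$ such that
\begin{equation}\label{UnifDiff}
|H(s,y+k)-H(s,y)-DH(s,y)k|\le\theta|k|\qquad\text{for }s\in[0,T],\ y\notin\Nc,\ |k|\le\rho.
\end{equation}
Then, for every $(t,x)$ and $\tau$ as above, there is $p\in\R^d$ with $|p|\le C$ such that, for all $k\in\R^d$,
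\[
|\Phi_\tau(t,x+k)-\Phi_\tau(t,x)-p\cdot k|\le C|k|\Big(\theta+\pi_\tau(\Nc)^{1/4}+\frac{|k|}\rho\Big).
\]
The constant $C$ depends only on $L,T,d,m$.
\end{Proposition}

\begin{proof}
For arbitrary $y$ and $k$, the left-hand side of \eqref{UnifDiff} is at most $(\theta+2L\one_\Nc(y)+2L|k|/\rho)|k|$. Write $X=X^{t,x}$ and $Z=Z^{t,x}$. Let the $d\times d$ matrix process $G$ solve, column by column,
\[
dG_s=Db(Z_s)G_s\,ds+\big(D\sigma(Z_s)G_s\big)\,dW_s,\qquad G_t=\mathrm{Id}.
\]
For $k\ne0$, set $\Delta=(X^{t,x+k}-X)/|k|$, $R=\Delta-Gk/|k|$ and
\[
\eta=\Big(\theta+2L\one_\Nc(X)+2L\frac{|k|}\rho|\Delta|\Big)|\Delta|.
\]
Lemma \ref{L:Stop} with $V=(\Delta,G)$ gives $\langle|\Delta|^4+|G|\rangle_\tau\le C$. By the Cauchy--Schwarz inequality,
\[
\langle\eta^2\rangle_\tau^{1/2}\le C\Big(\theta+\pi_\tau(\Nc)^{1/4}+\frac{|k|}\rho\Big).
\]
The drift and the diffusion coefficient of $R$ are bounded by $L|R|+\eta$, so $|R|^2$ has drift at most $c(|R|^2+\eta^2)$. Since $R_t=0$, It\^o's formula for $e^{-(c+1)(s-t)}|R_s|^2$ gives $\langle|R|^2\rangle_\tau\le C\langle\eta^2\rangle_\tau$, as in the proof of Lemma \ref{L:Stop}.

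Define $p$ by $p\cdot k=\langle Df(Z)Gk\rangle_\tau$, so that $|p|\le C$. Since $g=0$, we have $\Phi_\tau(t,x)=\langle f(Z)\rangle_\tau$, and similarly at $x+k$. Hence
\[
|\Phi_\tau(t,x+k)-\Phi_\tau(t,x)-p\cdot k|\le|k|\,\big\langle\eta+L|R|\big\rangle_\tau\le C|k|\,\langle\eta^2\rangle_\tau^{1/2},
\]
which is the claim.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem{BankElKaroui} P. Bank and N. El Karoui. A stochastic representation theorem with applications to optimization and obstacle problems. \emph{Ann. Probab.}, 32:1030--1067, 2004.

\bibitem{Belomestny} D. Belomestny. Pricing Bermudan options by nonparametric regression: optimal rates of convergence for lower estimates. \emph{Finance Stoch.}, 15:655--683, 2011.

\bibitem{Blank} I. Blank. Sharp results for the regularity and stability of the free boundary in the obstacle problem. \emph{Indiana Univ. Math. J.}, 50:1077--1112, 2001.

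\bibitem{Bowman} D. Bowman. Hypoelliptic regularization in the obstacle problem for the Kolmogorov operator. arXiv:2501.14146, 2025.

\bibitem{BK} H. Brezis and D. Kinderlehrer. The smoothness of solutions to nonlinear variational inequalities. \emph{Indiana Univ. Math. J.}, 23:831--844, 1974.

\bibitem{BrezisStrauss} H. Brezis and W. A. Strauss. Semi-linear second-order elliptic equations in $L^1$. \emph{J. Math. Soc. Japan}, 25:565--590, 1973.

\bibitem{BCQ} R. Buckdahn, P. Cannarsa, and M. Quincampoix. Lipschitz continuity and semiconcavity properties of the value function of a stochastic control problem. \emph{NoDEA}, 17:715--728, 2010.

\bibitem{Caf77} L. A. Caffarelli. The regularity of free boundaries in higher dimensions. \emph{Acta Math.}, 139:155--184, 1977.

\bibitem{Caf81} L. A. Caffarelli. A remark on the Hausdorff measure of a free boundary, and the convergence of coincidence sets. \emph{Boll. Un. Mat. Ital. A (5)}, 18:109--113, 1981.

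\bibitem{Caf98} L. A. Caffarelli. The obstacle problem revisited. \emph{J. Fourier Anal. Appl.}, 4:383--402, 1998.

\bibitem{CPS} L. A. Caffarelli, A. Petrosyan, and H. Shahgholian. Regularity of a free boundary in parabolic potential theory. \emph{J. Amer. Math. Soc.}, 17:827--869, 2004.

\bibitem{CP} A. Cosso and L. Perelli. On the optimal stopping problem for diffusions and an approximation result for stopping times. arXiv preprint, March 2025.

\bibitem{CPMF} A. Cosso and L. Perelli. Mean field optimal stopping with uncontrolled state. arXiv:2503.04269, 2025.

\bibitem{DGP} D. Danielli, N. Garofalo, and A. Petrosyan. The sub-elliptic obstacle problem: $C^{1,\alpha}$ regularity of the free boundary in Carnot groups of step two. \emph{Adv. Math.}, 211:485--516, 2007.

\bibitem{DS} T. De Angelis and G. Stabile. On Lipschitz continuous optimal stopping boundaries. \emph{SIAM J. Control Optim.}, 57:402--436, 2019. arXiv:1701.07491.

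\bibitem{EKPPQ} N. El Karoui, C. Kapoudjian, E. Pardoux, S. Peng, and M. C. Quenez. Reflected solutions of backward SDE's, and related obstacle problems for PDE's. \emph{Ann. Probab.}, 25:702--737, 1997.

\bibitem{Falconer} K. Falconer. \emph{Fractal Geometry: Mathematical Foundations and Applications}. Wiley, 1990.

\bibitem{FGS} M. Focardi, M. S. Gelli, and E. Spadaro. Monotonicity formulas for obstacle problems with Lipschitz coefficients. \emph{Calc. Var. Partial Differential Equations}, 54:1547--1573, 2015.

\bibitem{Gittins} J. C. Gittins. Bandit processes and dynamic allocation indices. \emph{J. Roy. Statist. Soc. Ser. B}, 41:148--177, 1979.

\bibitem{Jacka} S. D. Jacka. Local times, optimal stopping and semimartingales. \emph{Ann. Probab.}, 21:329--339, 1993.

\bibitem{JN} S. D. Jacka and D. Norgilas. On the compensator in the Doob--Meyer decomposition of the Snell envelope. arXiv:1703.08413.

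\bibitem{JKO} J. Jeon, T. Kim, and J. Oh. Kolmogorov obstacle problems: Euclidean free boundary regularity under a cone condition. arXiv:2611.09428, 2026.

\bibitem{Karatzas} I. Karatzas. Gittins indices in the dynamic allocation problem for diffusion processes. \emph{Ann. Probab.}, 12:173--192, 1984.

\bibitem{Kunita} H. Kunita. \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press, 1990.

\bibitem{Nystrom} K. Nystr\"om. Higher regularity of regular free boundaries for the Kolmogorov obstacle problem. arXiv:2609.29676, 2026.

\bibitem{RY} D. Revuz and M. Yor. \emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.

\end{thebibliography}

\end{document}
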